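\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{dual}{Dual formula \citep{HT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Kinf}{\mathcal{K}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1}: \underline{#2}\par\noindent}

\title{The price of aggregating rare rewards in best arm identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence best arm identification with bounded, possibly very rare, rewards when the agent sees only the total reward of each batch of pulls. This is the position of an advertiser who receives revenue reports instead of individual sales. Algorithms with optimal sample complexity use the whole empirical distribution of each arm, which totals do not reveal. We determine how much is lost. Allow $r\log(1/\delta)$ totals per arm, where $\delta$ is the error probability. We find the optimal sample complexity of every instance as $\delta\to0$. The worst-case factor $\Psi(r)$ by which it exceeds the unaggregated optimum satisfies
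\[
\log\Psi(r)=\Theta\!\left(\frac{e^{1/(2r)}}{\sqrt{1+r}}\right)\qquad\text{for all } r>0,
\]
with universal constants. Thus order $\epsilon^{-2}\log(1/\delta)$ totals per arm are necessary and sufficient to guarantee a $(1+\epsilon)$-optimal sample complexity, whatever the rarity, the gaps and the number of arms. As $r$ decreases, the price stays finite but grows doubly exponentially. With $o(\log(1/\delta))$ totals, every instance is as hard as the two-point instance with the same means.
\end{abstract}

\section{Introduction}

An advertiser who compares advertisements must show each of them many times, because almost every impression earns nothing and the few that lead to a sale earn a lot. \citet{BVJ} model this as a best arm identification (BAI) problem with rare, large rewards. They point out that optimal algorithms become expensive to run, that this calls for aggregation, and that the revenue from many impressions is close to a compound Poisson variable. Their algorithm gains speed at a small cost in samples. It uses the Poisson approximation only to choose the sampling proportions, and its stopping rule still needs every individual sale.

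We ask what happens when the rewards really are aggregated. The agent chooses an arm and a number of pulls, and learns only their total reward. This covers an advertiser who is given periodic revenue reports, and a ranking and selection procedure that keeps only batch means of its simulation output. There are now two costs, the number of pulls and the number of totals, and we want the best trade-off between them.

In a natural exponential family the total is a sufficient statistic, so there is no trade-off. For general bounded rewards, a total does not tell one large sale from several small ones. An agent that must err with probability at most $\delta$ has to guard against every reward distribution whose totals resemble the observed ones. It is not clear in advance that the resulting loss stays bounded as rewards become rarer and gaps shrink.

\medskip\noindent{\bf Related literature:}
Max-min characterizations of sequential design go back to \citet{Chernoff}. For BAI, \citet{GK} found the optimal sample complexity $T^*\log(1/\delta)$ in exponential families. \citet{AJG} extended it to bounded and heavy-tailed rewards, using the $\Kinf_{inf}$ duality of \citet{HT}. Recently \citet{DS} determined the optimal constant in general identification models. These results take the observation scheme as given. \citet{AJG}, \citet{Jin} and \citet{TD} reduce the number of times the sampling rule is updated, but their agents may look at every reward in a batch.

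In simulation, \citet{Schmeiser} quantified the effect of using few batches when the batch means are normal. Estimation of a compound Poisson law from its increments is studied by \citet{BG}, and the dependence on the time scale in a parametric model by \citet{DH}. We know of no earlier bounds on the sample complexity lost to aggregation in nonparametric BAI.

\medskip\noindent{\bf Contributions:}
We show that with $r\log(1/\delta)$ totals per arm, the optimal number of pulls is $T_r(p)\log(1/\delta)$ to first order, where $T_r(p)$ is the value of a linear program (Theorems \ref{thm:lb} and \ref{thm:alg}). This part adapts known arguments.

Our main result, Theorem \ref{thm:main}, determines the logarithm of the worst-case ratio $T_r/T^*$ up to universal constants, for every $r>0$. The ratio is $1+\Theta(r^{-1/2})$ for large $r$ and $\exp(\Theta(e^{1/(2r)}))$ for small $r$. Both lower bounds hold already in the rare event model of \citet{BVJ}. The upper bounds rest on two new inequalities for the divergence between convolution powers.

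We also show that $o(\log(1/\delta))$ totals remove all benefit from the shape of the reward distributions (Proposition \ref{prop:collapse}). Finally, for $r<1$ the batch sizes must vary, since equal batches can lose an unbounded factor (Proposition \ref{prop:equal}).

\medskip
Section \ref{sec:model} describes the model. Section \ref{sec:lb} introduces the aggregated lower bound problem and gives the main theorem. Section \ref{sec:alg} gives the matching algorithm and Section \ref{sec:concl} concludes. The remaining proofs are in the appendices. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $0\cdot\infty=0$.

\section{Modelling Framework}\label{sec:model}

There are $K\ge2$ arms with known bounds $B_1,\dots,B_K>0$. A \emph{bandit} is a tuple $p=(p_1,\dots,p_K)$, where $p_i$ is any distribution on $[0,B_i]$. We write $\mu(\eta)$ for the mean of $\eta$, $\mu_i=\mu(p_i)$, and $\kl$ for the Bernoulli divergence. An algorithm is \emph{$\delta$-correct} if, on every bandit with a unique best arm, it stops almost surely and names that arm with probability at least $1-\delta$.

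We measure sample complexity on \emph{instances}, meaning bandits with a unique best arm whose mean is below $\min_iB_i$. We label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Alt(p)$ be the set of bandits $q$ with $\max_{i\ne1}\mu(q_i)\ge\mu(q_1)$. When all rewards are observed, the optimal sample complexity as $\delta\to0$ is $(T^*(p)+o(1))\log(1/\delta)$ \citep{AJG}, where
\begin{equation}\label{eq:Tstar}
T^*(p)=\inf\Big\{\sum_i t_i:\ t\ge0,\ \ \sum_i t_i\KL(p_i,q_i)\ge1\ \text{ for all } q\in\Alt(p)\Big\}.
\end{equation}

For $\eta$ on $[0,B]$, let $\Kinf(\eta,x)$ be the infimum of $\KL(\eta,\eta')$ over $\eta'$ on $[0,B]$ with mean $x$. As a map from $[0,B]$ to $[0,\infty]$, $\Kinf(\eta,\cdot)$ is convex and continuous, and it vanishes only at $\mu(\eta)$. Say that $\eta'$ is \emph{beyond} $x$ if $x$ lies in the closed interval between $\mu(\eta)$ and $\mu(\eta')$. In that case $\KL(\eta,\eta')\ge\Kinf(\eta,x)$. So $\Kinf$ is the usual $\Kinf^L_{inf}$ below the mean and $\Kinf^U_{inf}$ above it, and
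\begin{equation}\label{eq:maxmin}
\frac1{T^*(p)}=\max_{w\in\Sigma_K}\ \min_{i\ne1}\ \inf_{x\in[\mu_i,\mu_1]}\ w_1\Kinf(p_1,x)+w_i\Kinf(p_i,x),
\end{equation}
where $\Sigma_K$ is the probability simplex. If $x\in(\mu_2,\mu_1)$, every $q\in\Alt(p)$ has some arm $q_i$ beyond $x$. Hence
\begin{equation}\label{eq:sep}
T^*(p)\le\sum_i 1/\Kinf(p_i,x).
\end{equation}

\begin{dual}
Let $X\sim\eta$ and $x\in(0,B)$. Put $W=X/x$ if $x<\mu(\eta)$, and $W=(B-X)/(B-x)$ if $x>\mu(\eta)$. Then
\begin{equation}\label{eq:dual}
\Kinf(\eta,x)=\max_{0\le\lambda\le1}\E\log\big(1+\lambda(W-1)\big).
\end{equation}
\end{dual}

\subsection{The Rare Event Setting}\label{sec:rare}

In the model of \citet{BVJ}, $\gamma>0$ is small and arm $i$ has a rarity index $\alpha_i>0$. The arm pays $a_{ij}\gamma^{-\alpha_i}$ with probability $p_{ij}\gamma^{\alpha_i}$, for finitely many $j$, and pays zero otherwise. Its bound $B_i$ is a constant times $\gamma^{-\alpha_i}$. Then $T^*(p)$ is of order $\gamma^{-\max_i\alpha_i}$. Our upper bounds hold for all instances, and our hard instances belong to this model.

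\subsection{Aggregated Observations}

In each round the agent picks an arm $i$ and a batch size $n\ge1$, using its past observations. It then sees only the sum of $n$ fresh independent rewards from that arm, which we call a \emph{total}. Let $\tau$ be the number of pulls before stopping, and $R_i$ the number of totals taken from arm $i$.

A total has the convolution law $p_i^{*n}$, so the relevant divergence is
\[
\KL_n(\eta,\eta')=\KL(\eta^{*n},\eta'^{*n}).
\]
By data processing, $\KL_n$ is subadditive in $n$. We will often use the Donsker--Varadhan formula
\begin{equation}\label{eq:DV}
\KL(P,Q)=\sup_f\big\{\E_Pf-\log\E_Qe^f\big\}.
\end{equation}
The supremum is over bounded measurable $f$, and on a compact interval continuous $f$ suffice. Taking $f$ linear, and bounding $e^{\theta X}$ by its chord as in \citet{Hoeffding}, gives the first inequality in
\begin{equation}\label{eq:sandwich}
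n\,\kl\big(\mu(\eta)/B,\ \mu(\eta')/B\big)\le\KL_n(\eta,\eta')\le n\,\KL(\eta,\eta').
\end{equation}

\section{Aggregated Lower Bound Problem}\label{sec:lb}

A \emph{design} is an array $\xi_i(n)\ge0$. Its entry $\xi_i(n)$ is the number of batches of size $n$ taken from arm $i$, per unit of $\log(1/\delta)$. Put
\[
|\xi_i|=\sum_n\xi_i(n),\qquad \cost(\xi)=\sum_{i,n}n\,\xi_i(n),\qquad I(\xi;p,q)=\sum_{i,n}\xi_i(n)\KL_n(p_i,q_i).
\]
For $r>0$ define
\begin{equation}\label{eq:Tr}
T_r(p)=\inf\big\{\cost(\xi):\ |\xi_i|\le r\text{ for all }i,\ \ I(\xi;p,q)\ge1\text{ for all }q\in\Alt(p)\big\}.
\end{equation}

Let $p^\circ$ be the instance whose arm $i$ has mean $\mu_i$ and takes only the values $0$ and $B_i$. Then \eqref{eq:sandwich} gives
\[
T^*(p)\le T_r(p)\le T^*(p^\circ)<\infty .
\]
For the second inequality, take $t$ feasible for $p^\circ$ and put $\xi_i(n)=t_i/n$ for one large $n$. The constraints in \eqref{eq:Tr} are linear in $(r,\xi)$. Hence $r\mapsto T_r(p)$ is nonincreasing, convex and continuous on $(0,\infty)$.

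\begin{theorem}\label{thm:lb}
Let $\delta\le1/3$ and $L'=\log(1/(2.4\delta))$. If a $\delta$-correct algorithm has $\E_pR_i\le rL'$ for all $i$, then $\E_p\tau\ge T_r(p)L'$.
\end{theorem}

The proof is in Appendix \ref{app:lb}. Theorem \ref{thm:alg} shows that one algorithm attains this bound on all instances as $\delta\to0$. The \emph{price of aggregation} is therefore
\[
\Psi(r)=\sup\frac{T_r(p)}{T^*(p)},
\]
where the supremum is over all $K$, all bounds $B_i$ and all instances $p$.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every $r>0$,
\[
c\,\frac{e^{1/(2r)}}{\sqrt{1+r}}\ \le\ \log\Psi(r)\ \le\ C\,\frac{e^{1/(2r)}}{\sqrt{1+r}} .
\]
The lower bound remains true if the supremum is restricted to two-armed instances of the rare event model of Section \ref{sec:rare}.
\end{theorem}

We prove the upper bound next. The lower bound is proved in Appendix \ref{app:hard}.

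\subsection{The information in a total}

A batch of $n$ individual rewards carries information at least $n\Kinf$ against every distribution beyond a given mean. The first lemma says that when this amount is small, the total keeps almost all of it.

\begin{lemma}\label{lem:small}
Let $\eta,\eta'$ be distributions on $[0,B]$ and $n\ge1$. For every finite $u$ with $0\le u\le n\Kinf(\eta,\mu(\eta'))$,
\[
\KL_n(\eta,\eta')\ge u-Cu^{3/2}.
\]
\end{lemma}

The second lemma treats large batches. If the individual rewards carry information up to $U$, a suitable mixture of batch sizes keeps $2\log\log U-O(1)$.

\begin{lemma}\label{lem:large}
Suppose $\kappa=\Kinf(\eta,x)\in(0,1]$, and let $N\ge1$ be an integer. There is a probability distribution $\pi$ on the integers $1\le n\le9\cdot16^N/\kappa$ such that, for every $\eta'$ beyond $x$,
\[
\sum_n\pi(n)\KL_n(\eta,\eta')\ge2\log N-C .
\]
\end{lemma}

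These are proved in Appendices \ref{app:small} and \ref{app:large}.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $t$ be feasible in \eqref{eq:Tstar}, with all $t_i>0$. Then
\begin{equation}\label{eq:feas}
t_1\Kinf(p_1,y)+t_i\Kinf(p_i,y')\ge1\qquad\text{whenever } i\ne1\text{ and } y\le y'.
\end{equation}

\emph{Large $r$.} Let $C_1$ be the constant of Lemma \ref{lem:small}, let $r\ge16C_1^2$, and put $\Lambda=(1-2C_1/\sqrt r)^{-1}\le2$. Give arm $j$ the single batch size $n_j=\lceil\Lambda t_j/r\rceil$, with $\xi_j(n_j)=\Lambda t_j/n_j\le r$.

Fix $q\in\Alt(p)$ and let $\theta_j=\min\{1,t_j\Kinf(p_j,\mu(q_j))\}$. By \eqref{eq:feas}, $\sum_j\theta_j\ge1$. If $n_j=1$, arm $j$ contributes at least $\theta_j$ to $I(\xi;p,q)$. Otherwise $n_j\le4t_j/r$, and we apply Lemma \ref{lem:small} with $u=n_j\theta_j/t_j\le4/r$. The contribution is then at least $\Lambda\theta_j(1-2C_1/\sqrt r)=\theta_j$. So $\xi$ is feasible, and its cost is $\Lambda\sum_jt_j$. This gives $\Psi(r)\le1+4C_1/\sqrt r$.

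\emph{Small $r$.} Let $r\le1$. By \eqref{eq:feas}, $t_1\Kinf(p_1,\mu_2)\ge1$, so some $x\in(\mu_2,\mu_1)$ has $t_1\Kinf(p_1,x)=1/2$. Put $\kappa_i=\Kinf(p_i,x)$. By \eqref{eq:feas} again, $1/\kappa_i\le2t_i$ for all $i$. It suffices to give each arm a design with information at least $1$ against all distributions beyond $x$.

If $\kappa_i\ge1/r$, take $\xi_i(1)=1/\kappa_i$. Otherwise apply Lemma \ref{lem:large} with $\kappa=\min(\kappa_i,1)\ge r\kappa_i$, first moving $x$ towards $\mu_i$ if $\kappa_i>1$. Take $\xi_i=r\pi$, with $N$ the least integer such that $r(2\log N-C)\ge1$. In both cases arm $i$ costs at most $9\cdot16^N/\kappa_i$. So $\Psi(r)\le18\cdot16^N$, and $N\le Ce^{1/(2r)}$.

The remaining values of $r$ lie in a bounded interval above $1$, where $\Psi(r)\le\Psi(1)$.
\end{proof}

\subsection{Discussion on Theorem \ref{thm:main}}

The two ends of the trade-off come from two of the rarity regimes in Theorem 2 of \citet{BVJ}.

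For large $r$, the hard instance has the inferior arm rarest. The agent must rule out that this arm has an unseen reward at its upper bound. Inside a total, such a reward looks the same as a slightly smaller reward plus a small one. This confusion produces the term $u^{3/2}$ in Lemma \ref{lem:small}.

For small $r$, the hard instance has the best arm rarest, with sale sizes that have a $1/y$ tail as in the St.\ Petersburg game. The total of $n$ sales then lies in a window of width about $n$ at height about $n\log n$. An arm whose sales are a constant factor less frequent reaches this window through one large sale, with probability about $1/\log^2n$. A total is therefore worth only $2\log\log n$ nats. Since $r$ totals must supply one nat, $\log n$ must be of order $e^{1/(2r)}$. Lemma \ref{lem:large} shows that no distribution is substantially worse.

For a fixed instance, the price saturates as $r\to0$.

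\begin{proposition}\label{prop:collapse}
For every instance, $\lim_{r\to0}T_r(p)=T^*(p^\circ)$. In particular, $\delta$-correct algorithms that take $o(\log(1/\delta))$ totals in expectation have $\liminf_{\delta\to0}\E_p\tau/\log(1/\delta)\ge T^*(p^\circ)$.
\end{proposition}

This holds even if the possible nonzero rewards are rationally independent, so that under $p$ each total determines its summands.

One batch size per arm was enough for large $r$. For $r<1$ it is not.

\begin{proposition}\label{prop:equal}
Let $p$ be an instance with $\mu_2>0$ and $r(1+\log(\mu_1/\mu_2))<1$. Let $B_1\to\infty$, with $p$ and the other bounds fixed. Then $T_r(p)$ stays bounded. However, the least cost of a feasible design that uses a single batch size on arm $1$ tends to infinity.
\end{proposition}

Both propositions are proved in Appendix \ref{app:lb}.

\section{Plan and Verify Algorithm}\label{sec:alg}

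The algorithm uses a short pilot sample to choose a test, and then runs that test on fresh totals. A \emph{certificate} for arm $b$ has two parts. The first is a finitely supported design $\xi$ with all $|\xi_i|\le r$. The second is a finite family of arrays $f^{l}=(f^l_{i,n})$ of continuous functions, indexed by the support of $\xi$. We require that for every bandit $q$ in which $b$ is not the unique best arm, there is an $l$ with
\begin{equation}\label{eq:cert}
\int e^{f^l_{i,n}}\,dq_i^{*n}\le1\qquad\text{for all }(i,n).
\end{equation}
The cost of the certificate is $\cost(\xi)$, and its \emph{margin} at $p$ is
\[
g(p)=\min_l\sum_{i,n}\xi_i(n)\int f^l_{i,n}\,dp_i^{*n}-1 .
\]
Appendix \ref{app:alg} constructs a list of certificates and a slowly growing integer $k=k(\delta)$. Neither depends on the instance. Write $L=\log(1/\delta)$.

\medskip\noindent\textbf{Algorithm PV$(r)$.}
\begin{enumerate}
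\item Take $\lceil\sqrt L\rceil$ batches of size one from each arm, and form the empirical bandit $\hat p$.
\item Among the first $k$ certificates, choose a cheapest one with $g(\hat p)\ge2/k$. If there is none, go to step 4.
\item Take $\lfloor\xi_i(n)L\rfloor$ fresh totals for each $(i,n)$. If, for every $l$, the values of $f^l$ at these totals sum to at least $\log(2/\delta)$, return the certificate's arm.
\item Otherwise pull the arms in turn, in batches of size one. Stop when Hoeffding intervals, valid at all times with probability $1-\delta/2$, place one arm above all others. Return that arm.
\end{enumerate}

\subsection{$\delta$-correctness and sample complexity of PV$(r)$}

\begin{theorem}\label{thm:alg}
PV$(r)$ is $\delta$-correct. For every instance $p$ and every arm $i$,
\[
\limsup_{\delta\to0}\frac{\E_pR_i}{\log(1/\delta)}\le r,\qquad
\lim_{\delta\to0}\frac{\E_p\tau}{\log(1/\delta)}=T_r(p)\le\Psi(r)\,T^*(p).
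\]
\end{theorem}

See Appendix \ref{app:alg} for the proof.

\subsection{Benefit of aggregation}

In the rare event model, an optimal algorithm generates order $\gamma^{-\max_i\alpha_i}L$ rewards. Even the number of nonzero rewards grows without bound as the gaps shrink. By Theorems \ref{thm:main} and \ref{thm:alg}, $O(K\epsilon^{-2}L)$ totals can replace all of these, at the cost of a factor $1+\epsilon$ in pulls.

This is a statement about the amount of data that is read. The list of certificates comes from a compactness argument, and we do not bound the time needed to construct it. Also, $\Psi(r)$ is uniform over instances, but the limit $\delta\to0$ is taken with the instance fixed.

\section{Conclusion}\label{sec:concl}

The number of totals needed for near-optimal best arm identification is proportional to $\log(1/\delta)$ per arm, independently of rarity and gaps. With $r\log(1/\delta)$ totals per arm, the worst-case loss in sample complexity is a factor $\exp(\Theta(e^{1/(2r)}/\sqrt{1+r}))$, and rare event instances attain this order at both ends. It remains open to attain this trade-off at moderate $\delta$ with an algorithm that is also fast to plan.

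\appendix

\section{The $\Kinf_{inf}$ problem as a random walk}\label{app:norm}

Fix $\eta$ and $x$ with $\kappa=\Kinf(\eta,x)\in(0,\infty)$. Then $x\in(0,B)$. Let $\lambda>0$ be a maximizer in \eqref{eq:dual} and put $Z=\lambda(W-1)$. This is a bounded, invertible affine function of the reward. Let $S_n=Z_1+\dots+Z_n$. Write $P$ for the law of this walk under $\eta$, and $Q$ for its law under some $\eta'$ beyond $x$. Then $\KL_n=\KL_n(\eta,\eta')$ is the divergence between the two laws of $S_n$. We have
\begin{equation}\label{eq:PQ}
Z\ge-1,\qquad \E_QZ\le0,\qquad \E_P\log(1+Z)=\kappa,\qquad \E_P\frac Z{1+Z}\ge0 .
\end{equation}
In particular $Z>-1$ almost surely under $P$. For the last inequality, compare $\lambda$ with $(1-\epsilon)\lambda$ to get $\E_P\log(1-\epsilon+\epsilon/(1+Z))\le0$. Then divide by $\epsilon$ and use Fatou's lemma as $\epsilon\to0$.

Let $h(z)=\log(1+z)-z/(1+z)$. With $y=1+z$,
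\[
h(z)=\int_0^z\frac{s\,ds}{(1+s)^2}=\int_1^{1/y}\frac{s-1}s\,ds .
\]
These two representations give the first two inequalities in
\begin{equation}\label{eq:h}
\min(z^2,1)\le8h(z),\qquad \frac{z^2}{y^2}\le2h(z)\max\Big(1,\frac1y\Big),\qquad \frac zy\le z\wedge1\le\log y+2h(z).
\end{equation}
For the last one, $\log y+2h(z)-z$ has derivative $z(1-z)/y^2$, and $\log y+2h(z)$ increases for $z>1$.

Put $G(z)=\E_P[Z\wedge z]$ and $\bar F(z)=P(Z>z)$. From \eqref{eq:PQ} and \eqref{eq:h},
\begin{equation}\label{eq:mom}
\E_Ph(Z)\le\kappa,\quad \E_P\min(Z^2,1)\le8\kappa,\quad 0\le G(1)\le3\kappa,\quad \bar F(z)\le\frac{\kappa}{h(z)}\le8\kappa\ \ (z\ge1).
\end{equation}
The truncated walk $S_n'=\sum_{j\le n}Z_j\wedge1$ therefore satisfies
\begin{equation}\label{eq:trunc}
\E_P(S_n')^2\le8n\kappa+9(n\kappa)^2 .
\end{equation}

\section{Proof of Lemma \ref{lem:small}}\label{app:small}

By enlarging $C$, we may assume $0<u\le u_0$ for a small universal $u_0\le1/4$. We may also assume $\KL_n\le u$. Choose $x$ between $\mu(\eta)$ and $\mu(\eta')$ with $\Kinf(\eta,x)=\kappa=u/n$, and use the notation of Appendix \ref{app:norm}. Put
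\[
a=\sqrt u,\qquad b(s)=\max(1+s,a),\qquad\Phi=\log b .
\]
By \eqref{eq:DV}, it suffices to prove
\begin{equation}\label{eq:goal}
\E_P\Phi(S_n)\ge u-Cu^{3/2},\qquad \E_Qb(S_n)\le1+Cu^{3/2}.
\end{equation}

Under $P$, $S_k$ is at least the martingale $S_k'-kG(1)$, whose second moment is at most $8u$ for $k\le n$. Let $\rho$ be the first $k$ with $S_k<-1/4$. Kolmogorov's inequality, \eqref{eq:mom} and \eqref{eq:trunc} give, for $k\le n$,
\begin{equation}\label{eq:calm}
\E_P(S_k^-)^2\le8u,\qquad P(\rho\le n)\le128u,\qquad\E_P\min(S_k^2,1)\le25u .
\end{equation}

\step1{Growth under $P$ before $\rho$}
We claim that for $s\ge-1/4$,
\begin{equation}\label{eq:drift}
\E_P[\Phi(s+Z)-\Phi(s)]\ge\kappa\big(1-\min(s^+,1)-2s^--32(s^-)^2/a\big).
\end{equation}
For $s\ge0$, concavity gives
\[
\Phi(s+z)-\Phi(s)\ge\log\Big(1+\frac z{1+s}\Big)\ge\frac{\log(1+z)}{1+s},
\]
and the claim follows. For $s=-\sigma<0$, put $y=1+z$ and
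\[
\theta=\frac\sigma{1-\sigma}\cdot\frac zy,\qquad e(z)=\log y+\theta-\Phi(s+z)+\Phi(s).
\]
If $y\ge2\sigma$, then $1+\theta=(1-\sigma/y)/(1-\sigma)\ge1/2$. By \eqref{eq:h},
\[
e(z)\le\theta-\log(1+\theta)\le\theta^2\le2\sigma^2z^2/y^2\le2\sigma h(z).
\]
If $y<2\sigma$, then $y<1/2$ and $\theta\le0$, and \eqref{eq:h} gives $1/y\le8h(z)$. Hence
\[
e(z)\le\log(y/a)\le y/a\le32\sigma^2h(z)/a .
\]
Since $\E_P\theta\ge0$ and $\E_Ph(Z)\le\kappa$, \eqref{eq:drift} follows. Summing it up to time $n\wedge\rho$ and using \eqref{eq:calm}, we get $\E_P\Phi(S_{n\wedge\rho})\ge u-Cu^{3/2}$.

\step2{Loss under $P$ after $\rho$}
For $\sigma\ge0$ we have $b(s)\le b(s-\sigma)+\sigma$. Therefore
\begin{equation}\label{eq:b}
\frac1{b(s-\sigma)}\le\frac{1+\sigma/a}{b(s)},\qquad\Phi(s)-\Phi(s-\sigma)\le\frac{\sigma(1+\sigma/a)}{b(s)} .
\end{equation}
On $\{\rho\le n\}$, apply the second bound with $s=S_\rho$ and $\sigma=(S_n-S_\rho)^-$. The strong Markov property and \eqref{eq:calm} give
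\[
\E_P[\Phi(S_{n\wedge\rho})-\Phi(S_n)]\le C\sqrt u\ \E_P\big[\one\{\rho\le n\}/b(S_\rho)\big].
\]
If $Z_\rho\ge-1/2$, then $b(S_\rho)\ge1/4$. Otherwise the first bound in \eqref{eq:b} gives
\[
\frac1{b(S_\rho)}\le\frac{1+S_{\rho-1}^-/a}{1+Z_\rho}\le8h(Z_\rho)(1+S^-_{\rho-1}/a).
\]
So the last expectation is at most
\[
4P(\rho\le n)+8\kappa\sum_{k<n}\E_P(1+S_k^-/a)\le Cu .
\]
This proves the first part of \eqref{eq:goal}.

\step3{Moments under $Q$}
Let $g=\min(S_n^2,1)$. Apply \eqref{eq:DV} to $-g$, and use $e^{-g}\le1-g/2$ and $\KL_n\le u$. This gives $\E_Qg\le52u$.

Let $\varphi(\omega)=\E_Qe^{\mathrm i\omega Z}$. For $|\omega|\le1$ it follows that $|1-\varphi^n|\le C\sqrt u$ and $1-|\varphi|^n\le Cu$. If $u_0$ is small, $\varphi^n$ stays within $1/2$ of $1$. So $\varphi$ has a continuous logarithm $\psi$ with $\psi(0)=0$, and $n\psi$ is the principal logarithm of $\varphi^n$. Thus $n|\psi|\le C\sqrt u$ and $n|\mathrm{Re}\,\psi|\le Cu$. Since $\varphi-1=\psi+O(|\psi|^2)$,
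\[
n\E_Q(1-\cos\omega Z)\le Cu,\qquad n|\E_Q\sin Z|\le C\sqrt u .
\]
Integrate the first bound over $\omega\in[0,1]$ and use $1-\sin z/z\ge\min(z^2,1)/7$. In the second, use $|z\wedge1-\sin z|\le2\min(z^2,1)$ for $z\ge-1$. With $V_j=-(Z_j\wedge1)\in[-1,1]$, we obtain
\[
n\E_QV_1^2\le Cu,\qquad n|\E_QV_1|\le C\sqrt u .
\]

\step4{The bound under $Q$}
Let $V=\sum_{j\le n}V_j\ge-S_n$ and $V'=V-V_1$. By Step 3, $\E_Q(V')^2\le Cu$. Put $\chi(t)=(t-1+a)^+$. Then
\[
b(S_n)=1+S_n+\chi(-S_n)\le1+S_n+\chi(V).
\]
By convexity, $v(\chi(t+v)-\chi(t))\le v^2(\chi(t+1)-\chi(t))\le v^2(t+a)^+$ for $v\le1$. Also $\chi(t)\le t^2$. By symmetry of the summands,
\begin{align*}
(1-a)\E_Q\chi(V)&\le\E_Q[V\chi(V)]=n\E_Q[V_1\chi(V'+V_1)]\\
&\le n|\E_QV_1|\,\E_Q(V')^2+n\E_QV_1^2\ \E_Q(V'+a)^+\le Cu^{3/2}.
\end{align*}
As $\E_QS_n\le0$, the second part of \eqref{eq:goal} follows. \qed

\section{Proof of Lemma \ref{lem:large}}\label{app:large}

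We keep the notation of Appendix \ref{app:norm}. Under $Q$ the walk cannot jump far downwards. We first show that it therefore spends little time near any line of positive slope. The harmonic sums below are of the kind used in fluctuation theory \citep{Spitzer}.

\subsection{Occupation bounds under $Q$}

For $v>0$ and a set $J$ of positive integers, put
\[
O(v,J)=\sum_{n\in J}\frac1n\,Q\big(v/2\le S_n/n\le3v\big),\qquad a_t=\frac{\E_QS_t^+}t .
\]
Since $S_n/n$ is a reversed martingale, $a_t$ is nonincreasing, and
\begin{equation}\label{eq:rev}
Q\Big(\sup_{n\ge t}S_n/n\ge y\Big)\le a_t/y\qquad(y>0).
\end{equation}

\begin{lemma}\label{lem:occ}
Let $s\ge0$, $w\ge1+s$, $Y_n=S_n-ns$ and $g_t=\sum_{0\le n<t}Q(|Y_n|\le2w)$.
\begin{enumerate}
\item[(a)] $g_t\le12w/\max(s,a_t)$.
\item[(b)] If $v\le s\le2v$ and $16w\le tv$, then
\[
\frac1t\sum_{t\le n<2t}Q(|Y_n|\le w)\le\frac{192\,w}{tv}\,O(v,[t,4t)).
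\]
\item[(c)] Suppose $nv\ge8(1+4v)$ for all $n\in J$. Then $O(v,J)\le C$. Moreover, $O(v,J)\le Cv/a_t$ if $J\subset[1,t)$, and $O(v,J)\le Ca_t/v$ if $J\subset[t,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_t=-\min_{0\le n\le t}Y_n$. For $k\ge0$, let $\sigma_k$ be the first time that $Y\le-6kw$. The steps of $Y$ are at least $-w$, so $Y_{\sigma_k}\in(-6kw-w,-6kw]$. Given $\sigma_k\le t$, the walk spends expected time at least $g_t$ in $(-6kw-3w,-6kw+2w]$ before time $2t$. These intervals are disjoint, and $\sigma_k\le t$ exactly when $D_t\ge6kw$. Summing over $6kw\le H$ gives, for every $H\in[0,\infty]$,
\begin{equation}\label{eq:bands}
g_t\,\E_Q\min(D_t,H)\le6w\sum_{0\le n<2t}Q(-H-3w\le Y_n\le2w).
\end{equation}

(a) Take $H=\infty$. Since $\E_QS_t\le0$,
\[
\E_QD_t\ge\E_QY_t^-\ge\max(st,\E_QS_t^-)\ge t\max(s,a_t).
\]

(b) Take $H=tv/4$. By optional stopping, the expected time for $Y$ to reach $(-\infty,-H]$ is at most $(H+w)/s\le t/2$. So $Q(D_t\ge H)\ge1/2$ and $\E_Q\min(D_t,H)\ge tv/8$.

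Let $\beta$ be the probability that $|Y_n|\le w$ for some $n\in[t,2t)$. By the strong Markov property at the first such time, the sum in (b) is at most $\beta g_t$. Now apply \eqref{eq:bands} to the walk restarted at that time. Every time counted on the right corresponds to an $n\in[t,4t)$ with $|Y_n|\le H+4w\le tv/2$. For such $n$ we have $v/2\le S_n/n\le3v$. Hence
\[
\beta g_t\cdot tv/8\le6w\cdot4t\,O(v,[t,4t)).
\]

(c) Take $w=1+4v$, so that $w/n\le v/8$ on $J$. If $v/2\le S_n/n\le3v$, the slopes $s\in[v/4,4v]$ with $|S_n-ns|\le w$ form an interval of length $2w/n$. Thus
\[
O(v,J)\le\frac1{2w}\int_{v/4}^{4v}A(s)\,ds,\qquad A(s)=\sum_{n\in J}Q(|S_n-ns|\le w).
\]
Part (a) gives $A(s)\le\sup_tg_t\le48w/v$. It also gives $A(s)\le12w/a_t$ when $J\subset[1,t)$. When $J\subset[t,\infty)$, a first visit requires $S_n/n\ge v/8$ for some $n\ge t$. So \eqref{eq:rev} and the strong Markov property give $A(s)\le(8a_t/v)(48w/v)$.
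\end{proof}

\subsection{Construction of the batch sizes}

By enlarging $C$, we may assume that $N$ exceeds a large universal constant. Put $y_0=4^N$ and $y_1=16^N$. The choice of $\pi$ below depends only on $P$. Note that $\sum_n\pi(n)\KL_n$ is the divergence between the two laws of the pair $(n,S_n)$, when $n\sim\pi$ is independent of the walk.

\step1{Very heavy upper tails}
Let $t=\lceil1/\kappa\rceil$ and $D=\max(1,ta_t)$. For $t\le n<2t$ we have $n\kappa\le4$. There is then a universal $w\ge1$ with $P(|S_n|\le w)\ge1/2$. To see this, choose $y$ with $h(y)=16$. By \eqref{eq:mom}, some summand exceeds $y$ with probability at most $1/4$. By \eqref{eq:mom} and \eqref{eq:trunc}, $\E_P|\sum_{j\le n}Z_j\wedge y|\le14+32y$, and Markov's inequality applies.

Under $Q$, the strong Markov property and Lemma \ref{lem:occ}(a) with $s=0$ give
\[
\frac1t\sum_{t\le n<2t}Q(|S_n|\le w)\le \frac{g_t}{t}\le\frac{12w}{ta_t}.
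\]
Since $\kl(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2$, it follows that
\begin{equation}\label{eq:early}
\frac1t\sum_{t\le n<2t}\KL_n\ge\frac12\log D-C .
\end{equation}

Now take any $n\ge t$. Then $\E_QS_n^+\le na_t\le n\kappa D$. Applying \eqref{eq:DV} to $\log(1+S_n^+/(n\kappa D))$ gives
\[
\KL_n\ge\E_P\log\big(1+S_n^+/(n\kappa)\big)-\log D-\log2 .
\]
Let $Z_n^*=\max_{j\le n}Z_j^+$. Then $Z_n^*\le S_n^++1+|S_n'|$, and $\E_P(1+|S_n'|)\le6n\kappa$ by \eqref{eq:trunc}. So replacing $S_n^+$ by $Z_n^*$ in the last display costs at most $\log7$. Also $P(Z_n^*>z)\ge\frac12\min(1,n\bar F(z))$. Therefore
\begin{equation}\label{eq:late}
\KL_n\ge\frac12\Gamma(n)-\log D-C,\qquad\Gamma(n)=\int_{n\kappa}^\infty\min\big(1,n\bar F(z)\big)\frac{dz}z .
\end{equation}

Suppose that $\Gamma(n)\ge12\log N$ for some $n$ with $1\le n\kappa\le9y_1$. Let $\pi$ put mass $1/3$ on this $n$, and spread mass $2/3$ uniformly over $[t,2t)$. The terms $\log D$ in \eqref{eq:early} and \eqref{eq:late} cancel, and the lemma follows. From now on we assume
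\begin{equation}\label{eq:light}
\Gamma(n)\le12\log N\qquad\text{whenever }1\le n\kappa\le9y_1 .
\end{equation}

\step2{The truncated mean grows slowly}
We show that $G(y_0)\ge\kappa/2$ and $G(y_1)\le\kappa N^{14}$.

Take $n=\lfloor N/\kappa\rfloor$. Since $h(y_0)\ge N$, we have $n\bar F(y_0)\le1$. So \eqref{eq:light} gives
\[
\E_P\log^+(Z^+/y_0)=\int_{y_0}^\infty\bar F(z)\frac{dz}{z}\le\frac{12\log N}n\le\frac\kappa2 .
\]
As $\log(1+z)\le z\wedge y_0+\log^+(z^+/y_0)$, the first bound follows.

Next let $1\le z\le y_1$ satisfy $z\bar F(z)>\kappa$, and take $n=\lceil8/\bar F(z)\rceil$. Then $1\le n\kappa\le9\kappa/\bar F(z)\le9y_1$ and $\Gamma(n)\ge\log(z/(n\kappa))$. By \eqref{eq:light}, $z\bar F(z)\le9\kappa N^{12}$. This bound therefore holds on all of $[1,y_1]$. The second bound follows from $G(y_1)=G(1)+\int_1^{y_1}\bar F$.

Split $[y_0,y_1]$ into \emph{bands} $\{z:v\le G(z)<2v\}$, with $v=2^k\kappa/2$ and $k\ge0$. There are at most $C\log N$ nonempty bands. Give a band with endpoints $b\le b'$ the length $\ell=\log_4(b'/b)$. The lengths sum to $N$. Keep only the bands with $\ell\ge\sqrt N$, whose lengths sum to at least $N/2$.

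For a kept band, put $m=\lfloor\ell/3\rfloor\ge\ell/4$. For $1\le j\le m$ define
\[
z_j=4^{m+j}b,\qquad s_j=G(z_j)\in[v,2v],\qquad t_j=4^{j-1}\lceil mz_1/v\rceil .
\]
By \eqref{eq:mom}, $v\le G(b)\le8b$. Since $N$ is large, it follows that
\begin{equation}\label{eq:scales}
z_1\ge8(1+4v),\qquad mz_j\le t_jv\le2mz_j,\qquad z_m\le4^{-m}b' .
\end{equation}
The design of this band draws $j$ uniformly from $\{1,\dots,m\}$, and then $n$ uniformly from $[t_j,2t_j)$. All these sizes are at most $y_1/\kappa$, and $n$ determines $j$. Let
\[
\Delta=\min\Big(1,\frac{|S_n-ns_j|}{t_jv}\Big).
\]

\step3{Under $P$, the total lies in a narrow window}
We show that $\E_P\sqrt\Delta\le C/\sqrt m$. Put
\[
e_j=\frac1v\bigg(\frac\kappa{z_j}+\int_1^{b'}\min\Big(\frac z{z_j},\sqrt{\frac{z_j}z}\Big)\bar F(z)\,dz\bigg).
\]
For each $z$, the minima sum over $j$ to at most $4$. Also $\int_1^{b'}\bar F=G(b')-G(1)\le2v$ and $\kappa\le2v$. Hence $\sum_je_j\le C$.

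Fix $j$ and $n<2t_j\le4mz_j/v$, and write
\[
S_n-ns_j=\sum_{l\le n}(Z_l\wedge z_j-s_j)+\sum_{l\le n}(Z_l-z_j)^+ .
\]
The first sum is centred, and
\[
\E_P(Z\wedge z_j)^2\le8\kappa+2\int_1^{z_j}z\bar F(z)\,dz\le Cvz_je_j .
\]
So its second moment is at most $Cmz_j^2e_j$. For each term of the second sum,
\[
\E_P\sqrt{\min\Big(1,\frac{(Z-z_j)^+}{mz_j}\Big)}
\le\frac1{\sqrt m\,z_j}\bigg(z_j\bar F(z_j)+\frac12\int_{z_j}^{mz_j}\sqrt{\frac{z_j}z}\,\bar F(z)\,dz\bigg)
\le\frac{Cve_j}{\sqrt m\,z_j}.
\]
Here we used $mz_j\le b'$ and $z_j\bar F(z_j)\le4\int_{z_j/2}^{z_j}(z/z_j)\bar F(z)\,dz$. Since $y\mapsto\sqrt{\min(1,y)}$ is subadditive,
\[
\E_P[\sqrt\Delta\mid j,n]\le C(e_j/m)^{1/4}+C\sqrt m\,e_j .
\]
The average of the $e_j$ is at most $C/m$, so Jensen's inequality gives the claim.

\step4{The information in one band}
Let $O=O(v,[t_1,4t_m))$ and $\tilde O=\max(O,1/N)$. For $1/m\le\epsilon\le1/16$, apply Lemma \ref{lem:occ}(b) with $t=t_j$, $s=s_j$ and $w=\epsilon t_jv\ge z_j\ge1+s_j$. The intervals $[t_j,4t_j)$ are disjoint, so averaging over $j$ gives
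\[
Q(\Delta\le\epsilon)\le192\,\epsilon\,O/m .
\]
Consider
\[
f=1+\frac{\one\{\Delta\le1/16\}}{\tilde O\,\max(\Delta,1/m)^2}.
\]
Then
\[
\E_Qf=1+\frac1{\tilde O}\bigg(256\,Q(\Delta\le1/16)+\int_{1/m}^{1/16}\frac{2Q(\Delta\le\epsilon)}{\epsilon^3}\,d\epsilon\bigg)\le C .
\]
On the other hand,
\[
\log f\ge-\log\tilde O-4\log\sqrt{\max(\Delta,1/m)}-\one\{\Delta>1/16\}\log(256N).
\]
By Step 3 and Jensen's inequality, the middle term has $P$-expectation at least $2\log m-C$. Step 3 also gives $P(\Delta>1/16)\le C/\sqrt m\le CN^{-1/4}$, so the last term has bounded expectation. Applying \eqref{eq:DV} to $\log f$, we find that the design of this band has information at least
\begin{equation}\label{eq:oneband}
2\log\big(m/\sqrt{\tilde O}\big)-C .
\end{equation}

\step5{Combining the bands}
Take two kept bands, and mark the quantities of the later one with hats. Since $G$ is concave and $G(1)\ge0$, the ratio $G(z)/(z-1)$ is nonincreasing for $z>1$. Hence $\hat v/\hat b\le2v/(b'-1)\le4v/b'$. By \eqref{eq:scales},
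\[
4t_m\le8m4^{-m}b'/v\le\hat b/\hat v\le\hat t_1 .
\]
So the time $\hat t_1$ separates the two bands. Lemma \ref{lem:occ}(c) with $t=\hat t_1$ gives $O\hat O\le Cv/\hat v$. If $a_t=0$ this holds because $\hat O=0$.

Let $v_*$ be the value of $v$ in a kept band with the largest $O$. The product bound and $O\le C$ give $O^2\le C\min(v/v_*,v_*/v)$ in every kept band. The ratios $v/v_*$ are distinct powers of two, so $\sum\sqrt O\le C$. There are at most $C\log N$ bands, so also $\sum\sqrt{\tilde O}\le C$.

Let $M=\sum m\ge N/8$, the sum being over kept bands. Let $\pi$ mix the band designs with weights $m/M$. By \eqref{eq:oneband} and Jensen's inequality,
\[
\sum_n\pi(n)\KL_n\ge-2\sum\frac mM\log\frac{\sqrt{\tilde O}}m-C\ge2\log\frac M{\sum\sqrt{\tilde O}}-C\ge2\log N-C .
\]
This proves Lemma \ref{lem:large}. \qed

\section{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:hard}

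It suffices to treat all sufficiently small and all sufficiently large $r$. Monotonicity of $T_r$ then covers the values in between. In both cases we use the following consequence of \eqref{eq:Tr}. If $q\in\Alt(p)$ differs from $p$ only in arm $i$, then
\begin{equation}\label{eq:affine}
\KL_n(p_i,q_i)\le A+A'n\ \text{ for all }n\qquad\Longrightarrow\qquad T_r(p)\ge(1-rA)/A' .
\end{equation}

\subsection{Small $r$: the best arm is the rarest}

Let $M$ be a large integer and $H=\sum_{k\le M}1/k$. Define distributions on the nonnegative integers by
\[
\nu(k)=\frac1{4k^2}\quad(1\le k\le M),\qquad\nu'(k)=\frac1{32k^2}\quad(1\le k\le M^2),
\]
with the remaining mass at $0$. Then $\nu(0)\ge1/2$, $\mu(\nu)=H/4$ and $\mu(\nu')\le H/16$.

\step1{For $n\le M$, $\KL_n(\nu,\nu')\le A:=2\log H+7$}
Write $P=\nu^{*n}$ and $Q=\nu'^{*n}$, and let $\varphi$ be the characteristic function of $\nu$. For $\pi/M\le|\omega|\le\pi$,
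\[
1-|\varphi(\omega)|^2\ge2\nu(0)\sum_{1\le k\le\pi/|\omega|}\nu(k)(1-\cos k\omega)\ge\frac{\omega^2}{2\pi^2}\Big\lfloor\frac\pi{|\omega|}\Big\rfloor\ge\frac{|\omega|}{4\pi}.
\]
Fourier inversion gives $P(s)\le1/M+8/n\le9/n$ for all $s$.

For $1\le s\le M^2$, symmetry of the summands gives
\[
sQ(s)=n\sum_{k=1}^sk\nu'(k)\,\nu'^{*(n-1)}(s-k)\ge\frac n{32s}\,Q([0,s-1]).
\]
Hence $Q(s)\ge Q([0,s])/(1+32s^2/n)$ on $\{0,\dots,M^2\}$, which contains the support of $P$.

Under $Q$, no summand exceeds $M$ with probability at least $31/32$. Given this, the summands are independent and stochastically smaller than $\nu$. So $Q([0,s])\ge P([0,s])/2$. For $S\sim P$, the variable $P([0,S])$ stochastically dominates a uniform variable, so $\E[-\log P([0,S])]\le1$. Combining these bounds with Jensen's inequality and $\E S=nH/4$,
\[
\KL(P,Q)\le\log\frac9n+2\log\big(1+\sqrt{2n}\,H\big)+\log2+1\le A .
\]

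\step2{The instance}
Arm $1$ pays $k/\gamma$ with probability $\gamma\nu(k)$ for $1\le k\le M$, and $B_1=M^2/\gamma$. Arm $2$ pays $B_2=\gamma^{-1/2}$ with probability $\gamma^{1/2}H/16$. Both pay zero otherwise. Define $q_1$ like $p_1$, with $\nu'$ in place of $\nu$. Then $(q_1,p_2)\in\Alt(p)$.

By subadditivity, $\KL_k(\nu,\nu')\le A(1+k/M)$ for all $k$. A total of $n$ pulls of arm $1$ is a rescaled sum of a Binomial$(n,\gamma)$ number of draws from $\nu$, and likewise for $q_1$ and $\nu'$. Joint convexity of $\KL$ gives $\KL_n(p_1,q_1)\le A(1+n\gamma/M)$. By \eqref{eq:affine},
\[
T_r(p)\ge\frac{(1-rA)M}{A\gamma}.
\]

To bound $T^*(p)$, take $x=H/8$ and $m=\lceil M^{2/3}\rceil$. Use $\lambda=\gamma x/m$ in \eqref{eq:dual}, and $\log(1+y)\ge y-y^2/2$ for the terms $k\le m$. For large $M$,
\[
\liminf_{\gamma\to0}\frac{\Kinf(p_1,x)}\gamma\ge\sum_k\nu(k)\log\Big(1+\frac km\Big)-\frac xm\ge\frac1m\Big(\frac{\log m}4-\frac18-\frac H8\Big)\ge\frac2m .
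\]
Also $\Kinf(p_2,x)$ is of order $\gamma^{1/2}$. By \eqref{eq:sep}, $T^*(p)\le m/\gamma$ for small $\gamma$.

Choose the largest $M$ with $A\le1/r-1$. Then $\log M\ge e^{1/(2r)-4}-2$ and
\[
T_r(p)/T^*(p)\ge r^2M^{1/3}/2 .
\]
Thus $\log\Psi(r)\ge ce^{1/(2r)}$ for small $r$.

\subsection{Large $r$: the inferior arm is the rarest}

Choose an irrational $\beta>0$ with $1/12\le r\beta^2\le1/6$. It is small when $r$ is large. Put
\[
x=\frac\beta{1-\beta}+\beta^2(2-\beta),
\]
and let $\gamma\to0$ with $n_0=1/\gamma$ an integer. Arm $1$ pays $B_1=\gamma^{-1/2}$ with probability $x\gamma^{1/2}$. Arm $2$ pays $\beta/\gamma$ with probability $\gamma$ and $(1-\beta)/\gamma$ with probability $\gamma\beta^3$, and $B_2=1/\gamma$. Both pay zero otherwise. Then $\mu_1=x>\mu_2$.

On the support of $p_2$, put $q_2(y)=p_2(y)(1-\gamma x)/(1-\gamma y)$. Place the remaining mass, which is $\gamma\beta^2+O(\gamma^2)$, at $B_2$. Then $\int(1-\gamma y)\,dq_2=1-\gamma x$, so $q_2$ has mean $x$ and $(p_1,q_2)\in\Alt(p)$. Let
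\[
\kappa=\KL(p_2,q_2)=\E_{p_2}\log\frac{1-\gamma X}{1-\gamma x}.
\]
As $\gamma\to0$, $\kappa/\gamma$ tends to $x+\log(1-\beta)+\beta^3\log\beta=\frac52\beta^2+o(\beta^2)$. So $2\beta^2\gamma\le\kappa\le3\beta^2\gamma$ for small $\beta$ and then small $\gamma$.

Let $x'=x-\gamma^{1/8}$. Taking $\lambda=1$ in \eqref{eq:dual} gives $\Kinf(p_2,x')\ge\kappa-O(\gamma^{9/8})$. Also $\Kinf(p_1,x')$ is of order $\gamma^{3/4}$. By \eqref{eq:sep}, $\kappa T^*(p)\le1+o(1)$.

Consider $n_0$ pulls of arm $2$, with joint law $P$ under $p_2$ and $Q$ under $q_2$. Let $E$ be the event that the nonzero rewards are exactly one $\beta/\gamma$ and one $(1-\beta)/\gamma$. Let $E'$ be the event that there is exactly one nonzero reward, equal to $B_2$. Both events give the total $B_2$. Since $\beta$ is irrational, $E$ is the only way to obtain this total without a reward equal to $B_2$.

Apply the log-sum inequality to the outcomes with no reward $B_2$, grouped by their total. Then add the mass $Q(E')$ at the total $B_2$. This gives
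\[
\KL_{n_0}(p_2,q_2)\le n_0\kappa-P(E)\log\big(1+Q(E')/Q(E)\big).
\]
As $\gamma\to0$, $P(E)\to\beta^3e^{-1-\beta^3}$ and $Q(E')/Q(E)\to1-\beta$. Since $e^{-1}\log2>1/5$, the subtracted term is at least $\beta^3/5$ for small $\beta$ and $\gamma$. By subadditivity, for all $n$,
\[
\KL_n(p_2,q_2)\le n\kappa-\lfloor n\gamma\rfloor\beta^3/5\le n\kappa(1-\beta/15)+\beta^3/5 .
\]
Now \eqref{eq:affine} gives
\[
\kappa T_r(p)\ge\frac{1-\beta/30}{1-\beta/15}\ge1+\frac\beta{30}.
\]
Letting $\gamma\to0$, we get $\Psi(r)\ge1+c/\sqrt r$. \qed

\section{Proofs of Theorem \ref{thm:lb} and Propositions \ref{prop:collapse} and \ref{prop:equal}}\label{app:lb}

\subsection{Proof of Theorem \ref{thm:lb}}

We follow the change of measure argument of \citet{KCG}, with the pairs $(i,n)$ as arms. Assume $\E_p\tau<\infty$. Let $L'\xi_i(n)$ be the expected number of batches of size $n$ taken from arm $i$ under $p$.

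Suppose $q$ has a unique best arm other than $1$. By the chain rule, the divergence between the laws of the first $k$ rounds under $p$ and $q$ is at most $L'I(\xi;p,q)$. Apply data processing to the event that arm $1$ has been returned by round $k$, and let $k\to\infty$. This gives
\[
L'I(\xi;p,q)\ge\kl(1-\delta,\delta)\ge L'.
\]

For a general $q\in\Alt(p)$, choose an arm $b\ne1$ of maximal mean. Mix $q_b$ with the point mass at $B_b$, and every other arm with the point mass at $0$, with weight $\epsilon$. In the resulting bandit $q^\epsilon$, arm $b$ is the unique best arm. Also $(q_i^\epsilon)^{*n}\ge(1-\epsilon)^nq_i^{*n}$. So
\[
1\le I(\xi;p,q^\epsilon)\le I(\xi;p,q)-\cost(\xi)\log(1-\epsilon).
\]
Letting $\epsilon\to0$ shows that $\xi$ is feasible in \eqref{eq:Tr}. Its cost is $\E_p\tau/L'$. \qed

\subsection{Proof of Proposition \ref{prop:collapse}}

We first prove a claim about one arm. For $\eta$ on $[0,1]$, $\theta\in(0,1)$ and $\zeta>0$, there are $\eta'$ on $[0,1]$ and $A<\infty$ such that
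\begin{equation}\label{eq:mimic}
|\mu(\eta')-\theta|\le\zeta,\qquad\KL_n(\eta,\eta')\le A+n\big(\kl(\mu(\eta),\theta)+\zeta\big)\quad\text{for all }n .
\end{equation}

Write $X\sim\eta$ as $(J+U)/(m+1)$, with $J\in\{0,\dots,m\}$ and $U\in[0,1]$. Let $J'$ be independent of $U$. With probability $\epsilon$ it is uniform on $\{0,\dots,m\}$, and otherwise it is $m$ times a Bernoulli$(\theta)$ variable. Let $\eta'$ be the law of $(J'+U)/(m+1)$, and let $\varrho_n$ be the mass function of $J_1'+\dots+J_n'$.

Reveal $U_1,\dots,U_n$, which have the same law in both experiments. Data processing and nonnegativity of conditional entropy give
\[
\KL_n(\eta,\eta')\le-\E\log\varrho_n(J_1+\dots+J_n)<\infty .
\]
Every $k\in\{0,\dots,nm\}$ can be written as $jm+k'$, with $0\le j\le n-1$ and $0\le k'\le m$. For $n\ge2$, the standard lower bound on binomial probabilities gives
\[
\varrho_n(k)\ge\frac{\epsilon(1-\epsilon)^{n-1}}{(m+1)n}\exp\Big(-(n-1)\,\kl\Big(\frac j{n-1},\theta\Big)\Big).
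\]
By the law of large numbers and bounded convergence,
\[
\limsup_n\KL_n(\eta,\eta')/n\le\kl(\E J/m,\theta)-\log(1-\epsilon).
\]
Taking $m$ large and $\epsilon$ small proves \eqref{eq:mimic}.

Now take feasible designs, with $r\to0$, whose costs tend to $\lim_{r\to0}T_r(p)\le T^*(p^\circ)$. Along a subsequence, $\sum_nn\xi_i(n)\to t_i$ for each $i$. Fix $i\ne1$ and $\theta_1,\theta_i\in(0,1)$ with $\theta_1B_1<\theta_iB_i$. Replace arms $1$ and $i$ using \eqref{eq:mimic}, after rescaling. For small $\zeta$ the result lies in $\Alt(p)$. The constants $A$ contribute only $O(r)$ to the information. Letting $r\to0$ and then $\zeta\to0$ gives
\[
t_1\kl(\mu_1/B_1,\theta_1)+t_i\kl(\mu_i/B_i,\theta_i)\ge1 .
\]
By continuity this extends to all $\theta_1,\theta_i\in[0,1]$ with $\theta_1B_1\le\theta_iB_i$. By \eqref{eq:sandwich}, $t$ is feasible for $p^\circ$. Hence $\sum_it_i\ge T^*(p^\circ)$. The last statement of the proposition follows from Theorem \ref{thm:lb}. \qed

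\subsection{Proof of Proposition \ref{prop:equal}}

By \eqref{eq:maxmin} and \eqref{eq:dual}, $T^*(p)$ does not depend on $B_1$. So $T_r(p)\le\Psi(r)T^*(p)$ stays bounded.

Let $p_1$ be supported in $[0,b]$. Put $n_0=\lfloor B_1/b\rfloor$, $\theta=\mu_2/\mu_1$ and $A=1-\log\theta$. Suppose arm $1$ uses the single batch size $n$. Split $n$ into $k=\lceil n/n_0\rceil$ positive parts $n_1,\dots,n_k\le n_0$. Let $q_1$ pay $0$ with probability $1-\theta k/n$, and otherwise draw from $p_1^{*n_l}$ with $l$ uniform on $\{1,\dots,k\}$. This distribution lies on $[0,B_1]$ and has mean $\mu_2$.

In $n$ pulls of $q_1$, each label $l$ is used exactly once with probability
\[
\binom nk\Big(\frac{\theta k}n\Big)^k\Big(1-\frac{\theta k}n\Big)^{n-k}\frac{k!}{k^k}\ge\theta^ke^{-k}e^{1-k}.
\]
Given this event, the total has law $p_1^{*n}$. So
\[
\KL_n(p_1,q_1)\le kA+k-1\le A+(A+1)n/n_0 .
\]
A feasible design therefore costs at least $(1-rA)n_0/(A+1)$, which tends to infinity. \qed

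\section{$\delta$-correctness and sample complexity of PV$(r)$}\label{app:alg}

The scheme of estimating first and then verifying follows \citet{Chernoff}. Weak compactness was used to build sequential tests by Ram and Ramdas; see the account in \citet{DS}. Give the set of bandits the topology of weak convergence, under which it is a compact metric space.

\step1{The list of certificates}
Let $p$ be an instance and $\theta>T_r(p)$. By continuity of $T_r$, we can scale up a design that is feasible for some $r'<r$. This gives $\xi$ with all $|\xi_i|\le r$, $\cost(\xi)<\theta$, and $I(\xi;p,q)>1$ for all $q\in\Alt(p)$.

For each such $q$, \eqref{eq:DV} gives an array of continuous functions $f_{i,n}$, only finitely many of them nonzero, with
\[
\sum_{i,n}\xi_i(n)\int f_{i,n}\,dp_i^{*n}>1,\qquad\int e^{f_{i,n}}\,dq_i^{*n}<1\ \text{ whenever }f_{i,n}\ne0 .
\]
The second condition persists in a neighbourhood of $q$. Since $\Alt(p)$ is compact, finitely many arrays cover it. Delete from $\xi$ the pairs that none of these arrays uses. We obtain a certificate for the best arm of $p$, with cost below $\theta$ and positive margin at $p$.

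Margins are continuous, so the set where a margin is positive is open. For each rational $\theta$, the Lindel\"of property gives countably many certificates of cost below $\theta$ whose positivity sets cover all instances with $T_r<\theta$. Enumerate all of these, with costs $c_j$ and margins $g_j$. Then for every instance,
\begin{equation}\label{eq:list}
\inf\{c_j:g_j(p)>0\}\le T_r(p).
\end{equation}

\step2{The choice of $k(\delta)$}
Fix $k$, and consider two failure events:
\begin{enumerate}
\item[(i)] $|g_j(\hat p)-g_j(p)|>1/k$ for some $j\le k$;
\item[(ii)] the algorithm runs a certificate $j\le k$ with $g_j(p)\ge1/k$, and that certificate does not accept.
\end{enumerate}
As $\delta\to0$, both probabilities tend to zero uniformly over $p$. For (i), the margins are uniformly continuous, and empirical distribution functions converge uniformly over $p$. For (ii), each sum in step 3 of the algorithm has mean at least $(1+1/k)L-O(1)$ and variance $O(L)$. The constants depend only on the first $k$ certificates, so Chebyshev's inequality applies.

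We can therefore let $k(\delta)\to\infty$ so slowly that both probabilities, multiplied by $1+\max_{j\le k}c_j$, still tend to zero uniformly over $p$.

\step3{Correctness}
Condition on the pilot sample, and suppose the chosen certificate names a wrong arm. By \eqref{eq:cert} and independence, one of its sums has exponential moment at most $1$. By Markov's inequality, the certificate accepts with probability at most $\delta/2$. Step 4 of the algorithm stops almost surely and errs with probability at most $\delta/2$. So PV$(r)$ is $\delta$-correct.

\step4{Numbers of totals and pulls}
Fix an instance $p$ and an index $j$ with $g_j(p)>0$. For small $\delta$ we have $j\le k$ and $g_j(p)\ge3/k$. Outside event (i), the chosen certificate then has cost at most $c_j$ and margin at least $1/k$ at $p$. So step 4 of the algorithm is reached with probability $o(1)$. When reached, it uses $O(L)$ pulls in expectation by Hoeffding's inequality, with a constant depending on $p$.

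The pilot uses $o(L)$ pulls. Step 3 of the algorithm uses at most $rL$ totals per arm. By the choice of $k(\delta)$, its expected number of pulls on event (i) is $o(L)$. Hence
\[
\E_pR_i\le rL+o(L),\qquad\E_p\tau\le c_jL+o(L).
\]
By \eqref{eq:list}, $\limsup\E_p\tau/L\le T_r(p)$. Theorem \ref{thm:lb} and the continuity of $T_r$ give the matching lower limit. \qed

\end{document}
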